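# A SHORT PROOF OF MANGASARIAN'S EXISTENCE AND DUALITY THEOREM FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that if a differentiable convex program on the nonnegative orthant has a feasible point which, with a suitable multiplier, satisfies the gradient constraints of the Wolfe dual strictly, then the program has an explicitly bounded solution and no duality gap. We prove this theorem by minimizing one sum of squares, which measures the violation of the constraints and the excess of the objective over the Wolfe dual supremum. Any minimizer of this sum on the orthant solves the program and closes the gap. The proof needs no penalty parameter, passage to a limit, separation theorem or multiplier rule. Mangasarian's companion theorem, in which a strictly primal feasible and Wolfe dual feasible point yields a bounded solution of the Lagrangian dual and no duality gap, follows by a short further argument.

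AMS (MOS) Classification: 90C25, 90C30, 90C46

Key Words: Convex programming, Wolfe duality, least squares, solution bounds

## 1. Introduction

Our subject is the convex program

$$\min_{x\in X} f(x),\qquad X:=\{x \mid x\in R^n_+,\ g(x)\le 0\} \tag{1.1}$$

in which $f\colon R^n\to R$ and $g\colon R^n\to R^m$ are differentiable and convex on $R^n$. With $L(x,u):=f(x)+ug(x)$ and $W(x,u,v):=L(x,u)-vx$, its Wolfe dual [11] is

$$\sup_{(x,u,v)\in Y} W(x,u,v),\qquad Y:=\{(x,u,v)\mid x\in R^n,\ u\ge0,\ v=\nabla_xL(x,u)\ge 0\} \tag{1.2}$$

and its Lagrangian dual is

$$\max_{(u,v)\ge 0}\ \inf_{x\in R^n} W(x,u,v). \tag{1.3}$$

The main theorem of Mangasarian [7, Theorem 3.1] assumes a point $\hat x\in X$ and a multiplier $\hat u\ge0$ with $\nabla_xL(\hat x,\hat u)>0$. It concludes that (1.1) has a solution, bounded explicitly in terms of $(\hat x,\hat u)$, and that (1.1) and (1.2) have the same value. Section 3 gives a short proof of this theorem, using only the Weierstrass theorem and two facts of calculus recorded in Section 2. Section 4 deduces the companion result [7, Theorem 3.2], which solves (1.3) when a Wolfe dual feasible point satisfies all the primal inequalities strictly. The results of [7] on two values of a penalty parameter are independent of these theorems and are not treated here.

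The proof in [7] rewrites a nondifferentiable penalty problem with slack variables and solves it, together with its dual, by an existence theorem of Mangasarian and McLinden [8]. It then sends the penalty parameter to infinity, applies a convergence theorem, and closes the gap with a further approximating sequence. Two other routes are available from classical material. One is through zero gap theorems that assume a bounded feasible or optimal set [10, Section 30], [2,3]. These rest on separation or conjugate duality and concern (1.3), so an additional argument is needed to reach (1.2). The other, which is the simplest earlier method known to us, uses the penalty function $f+\alpha\|g_+\|_2^2$. Its minimizers supply dual feasible points [12,4], a fact used in [5] to prove linear programming duality. On this route one solves infinitely many penalty problems, bounds their solutions uniformly in $\alpha$, extracts a convergent subsequence, and checks the feasibility and the value of the limit.

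We solve a single problem, the minimization over $R^n_+$ of

$$\Phi(x):=\big((f(x)-d)_+\big)^2+\|g(x)_+\|_2^2, \tag{1.4}$$

where $d$ is the value of (1.2). Functions of this type go back to Morrison [9] (see also [6]), whose algorithm has an iteratively updated estimate of the primal minimum in place of $d$. Reading multipliers from a least squares residual is also a known idea, used for example in Dax's proof of the Farkas lemma [1]. Our contribution is the choice of the *dual* supremum as the target. With this choice, a minimizer at which $f>d$ would give a dual feasible point whose value exceeds the supremum. Existence and the absence of a gap then follow together, and the uniform bound and the limit of the penalty route are not needed. We know of no earlier proof of the theorem along these lines.

As to notation, juxtaposition of two vectors denotes their scalar product, and inequalities between vectors, strict or not, hold in every component. The vector $z_+$ has components $\max\{z_i,0\}$, $e$ is a vector of ones, $R^n_+$ is the nonnegative orthant, and $\nabla g(x)$ is the $m\times n$ Jacobian of $g$.

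## 2. Two Elementary Facts

The first fact is Wolfe's weak duality theorem [11], with the term $vx$ retained.

**2.1 Proposition** If $(y,u,v)\in Y$, then

$$W(y,u,v)+vx\le f(x)+ug(x)\qquad\text{for all } x\in R^n. \tag{2.1}$$

In particular $W(y,u,v)\le f(x)$ for all $x\in X$.

**Proof** Inequality (2.1) is the gradient inequality $L(y,u)+v(x-y)\le L(x,u)$ for the convex function $L(\cdot,u)$. For $x\in X$ we have $vx\ge0$ and $ug(x)\le0$. □

**2.2 Proposition** If $y$ minimizes a differentiable function $\phi\colon R^n\to R$ over $R^n_+$, then $\nabla\phi(y)\ge0$ and $y\nabla\phi(y)=0$.

**Proof** Vary one coordinate at a time. Each partial derivative at $y$ is nonnegative, and the $j$-th vanishes if $y_j>0$. □

## 3. Existence and Bounds for the Primal Program

We now prove [7, Theorem 3.1]. The bound is obtained for every solution.

**3.1 Theorem** (A primal feasible point interior to the Wolfe dual gives bounded primal solutions and no gap) Suppose that $f$ and $g$ are differentiable and convex on $R^n$, and that

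$$\hat x\in X,\qquad \hat u\ge0,\qquad \hat v:=\nabla_xL(\hat x,\hat u)>0.$$

Then (1.1) is solvable,

$$\min_{x\in X}f(x)=\sup_{(x,u,v)\in Y}W(x,u,v), \tag{3.1}$$

and every solution $\bar x$ of (1.1) satisfies

$$\|\bar x\|_1\le\frac{-\hat ug(\hat x)+\hat x\hat v}{\min_j\hat v_j}. \tag{3.2}$$

**Proof** Let $c:=W(\hat x,\hat u,\hat v)$ and $d:=\sup_YW$. By Proposition 2.1, $c\le d\le f(x)$ for all $x\in X$, so $d$ is finite, and

$$c+\hat vx\le f(x)+\hat ug(x)\qquad\text{for all }x\in R^n. \tag{3.3}$$

Define $\Phi$ by (1.4). It is differentiable, since $(t_+)^2$ has derivative $2t_+$. An upper bound on $\Phi$ gives upper bounds on $f$ and on each $g_i$, and hence on $\hat vx$ by (3.3). As $\hat v>0$, the level sets of $\Phi$ in $R^n_+$ are compact, and so $\Phi$ attains its minimum over $R^n_+$ at some point $y$. Put

$$\lambda:=(f(y)-d)_+,\qquad \mu:=g(y)_+,\qquad w:=\tfrac12\nabla\Phi(y)=\lambda\nabla f(y)+\mu\nabla g(y).$$

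By Proposition 2.2, $w\ge0$ and $wy=0$.

If $\lambda>0$, then $(y,\mu/\lambda,w/\lambda)\in Y$ and

$$W(y,\mu/\lambda,w/\lambda)=f(y)+\|\mu\|_2^2/\lambda\ge f(y)>d,$$

contrary to the definition of $d$. Hence $\lambda=0$. Then $w$ is the gradient at $y$ of the convex function $\mu g(\cdot)$, and so

$$\|\mu\|_2^2=\mu g(y)\le\mu g(\hat x)-w(\hat x-y)=\mu g(\hat x)-w\hat x\le0.$$

Thus $y\in X$ and $f(y)\le d$. Since $f\ge d$ on $X$, the point $y$ solves (1.1), and (3.1) holds.

Finally, for any solution $\bar x$, (3.3) gives

$$\hat v\bar x\le f(\bar x)-c\le f(\hat x)-c=-\hat ug(\hat x)+\hat x\hat v,$$

and (3.2) follows because $\bar x\ge0$. □

**3.2 Remark** The function $\Phi$ involves the unknown number $d$, so the proof does not furnish an algorithm. What this choice gains is seen by taking $n=m=1$, $f(x)=x$ and $g(x)=(x-1)^2$. Here $X=\{1\}$, the theorem applies with $\hat x=1$ and $\hat u=0$, and (3.2) holds with equality. The penalty functions $f+\alpha g_+$ and $f+\alpha(g_+)^2$ both have derivative $1$ at $x=1$. Neither is minimized at the solution for any $\alpha$, so they reach it only in the limit. In contrast, $\Phi(x)=((x-1)_+)^2+(x-1)^4$ is minimized exactly at $x=1$.

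## 4. Existence and Bounds for the Lagrangian Dual

We turn to [7, Theorem 3.2]. Following [7], we truncate the feasible region and let the truncation recede. Theorem 3.1 takes the place of the results quoted there from [8]. By passing to the limit at each fixed $x$, we also dispense with the semicontinuity theorem in the appendix of [7].

**4.1 Theorem** (A Wolfe dual feasible point interior to the primal gives bounded Lagrangian dual solutions and no gap) Suppose that $f$ and $g$ are differentiable and convex on $R^n$, and that

$$\tilde x>0,\qquad g(\tilde x)<0,\qquad\tilde u\ge0,\qquad\tilde v:=\nabla_xL(\tilde x,\tilde u)\ge0.$$

Then (1.3) is solvable,

$$\inf_{x\in X}f(x)=\max_{(u,v)\ge0}\ \inf_{x\in R^n}W(x,u,v), \tag{4.1}$$

and every solution $(\bar u,\bar v)$ of (1.3) satisfies

$$\|(\bar u,\bar v)\|_1\le\frac{-\tilde ug(\tilde x)+\tilde x\tilde v}{\sigma},\qquad \sigma:=\min_{i,j}\{-g_i(\tilde x),\ \tilde x_j\}. \tag{4.2}$$

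**Proof** Let $p:=\inf_Xf$. By Proposition 2.1, $p\ge W(\tilde x,\tilde u,\tilde v)$, so $p$ is finite. Note also that

$$\sigma\|(u,v)\|_1\le-ug(\tilde x)+v\tilde x=f(\tilde x)-W(\tilde x,u,v)\qquad\text{for all }(u,v)\ge0. \tag{4.3}$$

For each integer $k\ge e\tilde x$, adjoin the constraint $ex-k\le0$ to (1.1). The new program has value at least $p$. Theorem 3.1 applies to it at $\tilde x$ with the multiplier $(\tilde u,1)$, because $\tilde v+e>0$. Its Wolfe dual therefore has a feasible point of value at least $p-1/k$. Let $(u^k,\omega_k)\ge0$ and $v^k\ge0$ be the multipliers of this point. Inequality (2.1) for the new program gives

$$p-1/k\le W(x,u^k,v^k)+\omega_k(ex-k)\le W(x,u^k,v^k)\qquad\text{for all } x\in R^n \text{ with } ex\le k. \tag{4.4}$$

Taking $x=\tilde x$ and using (4.3), we see that the sequence $\{(u^k,v^k)\}$ is bounded. Let $(\bar u,\bar v)\ge0$ be an accumulation point. Each fixed $x$ satisfies $ex\le k$ for all large $k$, so (4.4) yields $W(x,\bar u,\bar v)\ge p$ for all $x\in R^n$. On the other hand $\inf_xW(x,u,v)\le p$ for every $(u,v)\ge0$, since $W(\cdot,u,v)\le f$ on $X$. Hence $(\bar u,\bar v)$ solves (1.3), and (4.1) holds.

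Any solution $(\bar u,\bar v)$ of (1.3) now satisfies $W(\tilde x,\bar u,\bar v)\ge p\ge W(\tilde x,\tilde u,\tilde v)$. Substituting this in (4.3) gives (4.2). □
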